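# Minimax Limits of SAR Autofocus from Antenna Nulls in Gaussian Speckle

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multichannel autofocus (MCA) corrects phase errors in synthetic aperture radar (SAR) by using dark image rows, which the nulls of the antenna pattern are meant to supply. We determine, up to constant factors, how well any method can focus from such nulls. The scene is Gaussian speckle whose unknown brightness lies between two positive constants. The amplitude pattern has a fixed, nondegenerate set of nulls of a common order $q\ge2$. For $M$ pulses, $N$ range lines with $N/M$ below a constant, and noise level $\sigma$ below a constant, the minimax loss in Strehl ratio is of order
$$\min\{1,\;M/N^2+M\sigma^{1/q}/N\}.$$
Without noise, asymptotically perfect focus is therefore possible exactly when $N/\sqrt M\to\infty$. The lower bound holds even where the Cramér–Rao bound tends to zero. The upper bound is attained by a non-iterative sliding-window method. In comparison, MCA with a bounded number of dark rows needs $N$ of order $M$ to define a unique filter.

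**Index Terms**—SAR autofocus, antenna pattern, multichannel, minimax lower bound, speckle, sub-aperture processing.

## I. INTRODUCTION

Uncompensated path-length changes multiply each pulse of a SAR collection by an unknown phase. After range compression, the data are
$$\tilde G[k,n]=e^{j\phi[k]}G[k,n],\qquad 0\le k<M,\quad 0\le n<N, \tag{1}$$
where $k$ indexes pulses, $n$ indexes range lines, and $G$ is the cross-range Fourier transform of the focused image. An autofocus method estimates $\phi$ from $\tilde G$.

Morrison, Do, and Munson [1] showed that $R$ zero rows in the image give a linear system for the correction filter. Their MCA algorithm solves this system, and their necessary condition for uniqueness implies
$$NR\ge M-1. \tag{2}$$
To obtain dark rows, they proposed extending the field of view to the nulls of a sinc-squared antenna pattern. Condition (2) does not tell us what such a null is worth. If only exact zeros count, then $R$ is bounded and $N$ must be of order $M$. If all strongly attenuated rows count, then $R$ is proportional to $M$, and (2) allows a bounded $N$.

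Later work extended MCA to bilinear models and semidefinite relaxations [2], [3]. For generic subspace constraints, the count in (2) was shown to be sufficient [4]. Statistical methods have a separate history. Shear averaging [5] correlates adjacent pulses, and its error accumulates as a random walk with variance of order $M/N$. Cramér–Rao analyses are available for Doppler centroid estimation [6], displaced phase center navigation [7], and array calibration with many snapshots [8]. Minimax bounds for phase distortion in speckle were recently obtained for Gaussian sensing matrices [9], with a gap at low noise in the overdetermined case. To our knowledge, none of these results determines how many range lines an antenna null requires.

We answer this question for Gaussian speckle with brightness bounded above and below, seen through a fixed set of nulls of common order $q\ge2$. The governing quantity is
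$$\Lambda=N\ell,\qquad \ell=\min\{N,\sigma^{-1/q}\}, \tag{3}$$
with $\ell=N$ when $\sigma=0$. Theorem 1 shows that no method can focus an aperture much longer than $\Lambda$ pulses, even if the brightness is Lipschitz and known. Theorem 2 gives a method that focuses apertures much shorter than $\Lambda$, even if the brightness is rough and unknown. It assumes $N\le M$, small $\sigma$, and a nondegeneracy condition that the sinc-squared patterns of Section V satisfy.

The lower bound uses a slowly varying rotation, as in the Mermin–Wagner argument [10]. A rotation fixed in advance leaks energy into the nulls, where it can be detected. On a block of $CN$ pulses, however, there are enough free phases to cancel the leakage exactly by a data-dependent correction. The main work is to show that this correction changes the distribution of the data only slightly. Configuration-dependent deformations have precedents in statistical mechanics [11], and the final inequality is of the generalized Bayesian Cramér–Rao type [12]. The upper bound combines shear averaging with the classical fact that spectral zeros make certain combinations of missing samples predictable [13].

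Section II specifies the model. Section III proves the lower bound, and Section IV presents and analyzes the restoration method. Section V applies the results to the acquisition scheme of [1].

## II. PROBLEM SETUP

### A. Notation

We write $D(\theta)$ for the diagonal matrix with diagonal $\theta$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix or linear map, while $\|\cdot\|$ is the operator norm. Complex spaces are regarded as real spaces when differentiating, and $T$ as a superscript denotes the real adjoint. The delay and forward difference are $(Bx)[k]=x[k-1]$ and $(\Delta x)[k]=x[k+1]-x[k]$. A rational function of $B$ is defined by its power series. Filters act on each column of an array.

### B. Scene and Antenna Model

Fix distinct points $z_1,\dots,z_b$ on the unit circle, with $b\ge1$, an integer $q\ge2$, and $\kappa\ge1$. Put
$$a(z)=\prod_{i=1}^b(1-z_iz)=\sum_{p=0}^ba_pz^p,\qquad h=a^q,\qquad H=h(B),\qquad d=bq.$$
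Positive constants $c,C,c_0,\dots$ depend only on $a,q,\kappa$.

The columns of $G$ are independent, zero-mean, circular Gaussian vectors with
$$\mathbb E\,G[k,n]\overline{G[l,n]}=\int e^{j\omega(k-l)}P_n(\omega)\,d\mu(\omega),\qquad P_n(\omega)=\rho_n(\omega)|h(e^{-j\omega})|^2+\sigma^2. \tag{4}$$
Here $\omega$ is the cross-range coordinate, $0\le\sigma\le1$, and $\kappa^{-1}\le\rho_n\le\kappa$. The function $\rho_n$ contains the scene brightness and the nonvanishing part of the pattern. Receiver noise is included in $G$, since its law is unaffected by $\phi$.

We allow two choices of $\mu$, and all numbered results hold for both. In the *pixel model*, $\mu$ is the uniform probability measure on the points $2\pi m/M$. This is the DFT model of [1] with independent Gaussian pixels. In the *continuous model*, $\mu$ is uniform on the circle.

We can realize (4) as
$$G=Hs+\sigma\zeta, \tag{5}$$
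where $\zeta$ is standard complex white noise and the columns of $s$ are independent with spectral measures $\rho_n\,d\mu$. The rows of $s$ are indexed by $\mathbb Z_M$ in the pixel model and by $\{-d,\dots,M-1\}$ in the continuous model. In either case, the covariance $\Sigma_n$ of column $s_n$ satisfies
$$\kappa^{-1}I\preceq\Sigma_n\preceq\kappa I. \tag{6}$$

### C. Measure of Focus

For an estimate $\hat\phi$, let $e_k=e^{j(\phi[k]-\hat\phi[k])}$. The Strehl ratio is the peak power of the residual point spread function:
$$S=\max_\omega\Big|\frac1M\sum_ke_ke^{-j\omega k}\Big|^2.$$
It equals one exactly when the residual phase is affine, in which case the image is only translated. The minimum below equals $2(1-\sqrt S)$, so
$$1-S\le\min_{\omega,\omega_0}\frac1M\sum_k\big|e_ke^{-j(\omega k+\omega_0)}-1\big|^2\le2(1-S). \tag{7}$$

## III. LOWER-BOUND FRAMEWORK

Throughout this section, $\phi$ is uniform on $[0,2\pi)^M$ and independent of $G$. The estimator is arbitrary. It may be randomized and may depend on $\sigma$ and all the $\rho_n$.

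### A. Phase-Only Deformations

Let $Z=(s,\zeta)$, and let $V=(V^s,V^\zeta)$ be an integrable vector field on the space of $Z$. Define $\|V\|_*$ to be the least number such that
$$|\mathbb E\,\partial_VF|\le\|V\|_*(\operatorname{Var}F)^{1/2}$$
for all smooth, bounded, complex functions $F$ with bounded gradient. This quantity satisfies the triangle inequality, and upper bounds on it pass to $L^1$ limits.

Suppose that $V$ is smooth and that it and its derivatives grow at most polynomially. Integration by parts gives $\mathbb E\,\partial_VF=\mathbb E[F\delta(V)]$, where
$$\delta(V)=\langle\Sigma^{-1}Z,V\rangle-\operatorname{div}V$$
and $\Sigma$ is the real covariance of $Z$. Moreover, $\mathbb E\,\delta(V)=0$ and $\mathbb E\,\delta(V)^2=\mathbb E\langle V,\Sigma^{-1}V\rangle+\mathbb E\operatorname{tr}[(\nabla V)^2]$ [14, Sec. 1.3]. Hence, by (6),
$$\|V\|_*^2\le\mathbb E\,\delta(V)^2\le C\,\mathbb E\big(|V|^2+|\nabla V|^2\big). \tag{8}$$

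We call $V$ *phase-only with rate* $\theta=\theta(Z)\in\mathbb R^M$ if, almost surely,
$$HV^s+\sigma V^\zeta=jD(\theta)G. \tag{9}$$

*Proposition 1 (Phase-only fields limit coherence):* Let $\alpha\in\mathbb Z^M$. If $V$ is phase-only, $\alpha\cdot\theta=1$ almost surely, and $\|V\|_*^2\le J$, then
$$\Big|\mathbb E\prod_ke_k^{\alpha_k}\Big|^2\le\frac J{1+J}.$$

*Proof:* The expectation equals $\mathbb E[e^{j\alpha\cdot\phi}\chi(\tilde G)]$ for a measurable $\chi$ with $|\chi|\le1$. By approximation in $L^1$ of the law of $\tilde G$, we may take $\chi$ smooth and compactly supported. The expectation is then $\mathbb EF(G)$, where
$$F(x)=(2\pi)^{-M}\int e^{j\alpha\cdot\phi}\chi\big(D(e^{j\phi})x\big)\,d\phi.$$
A change of variables gives $F(D(e^{jt\theta})x)=e^{-jt\alpha\cdot\theta}F(x)$. Thus (9) implies $\partial_VF=-jF$, with $F$ regarded as a function of $Z$. Since $|F|\le1$, we obtain $|\mathbb EF|^2\le J(1-|\mathbb EF|^2)$. ∎

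### B. Passing a Phase Step Through the Antenna Filter

Fix a smooth function $\psi$ that is zero on $(-\infty,1]$ and one on $[2,\infty)$. For an integer $L>d$, put
$$\tau[k]=\psi(k/L),\qquad Q=\{0,\dots,5L-1\},\qquad Q^+=\{-d,\dots,5L-1\}.$$
The next result moves the step $\tau$ from the output of $H$ to its input, leaving a small leakage term $E$.

*Proposition 2 (Leakage of a smooth step):* There are matrices $K,E$ supported on $Q\times Q$ such that
$$D(\tau)H=H\big(D(\tau)+K\big)+E,\qquad |K|\le C,\qquad |E|\le CL^{-q}. \tag{10}$$

*Proof:* Let $h_p(z)=z^ph^{(p)}(z)/p!$. Newton's formula $\tau[l+u]=\sum_p\binom up\Delta^p\tau[l]$ gives
$$D(\tau)H-HD(\tau)=\sum_{p=1}^dh_p(B)D(\Delta^p\tau)=HK_0,$$
where
$$K_0=\sum_{p=1}^d(h_p/h)(B)\,D(\Delta^p\tau).$$
The poles of $h_p/h$ lie at the points $\bar z_i$ and have order at most $p$. Also, $\deg h_p\le\deg h$. By partial fractions, the coefficient of $z^u$ in $h_p/h$, for $u\ge1$, is a sum over $i$ of $z_i^u$ times a polynomial in $u$ of degree less than $p$.

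Now $\Delta^p\tau=O(L^{-p})$, and it vanishes outside $(L-d,2L)$. Only columns $l$ in this interval are nonzero in $K_0$. Such a column vanishes for $k\le l$, and for $k>l$ it has the form
$$K_0[k,l]=\sum_iz_i^k\pi_{i,l}(k).$$
Each $\pi_{i,l}$ is a polynomial whose $u$th derivative is $O(L^{-1-u})$ on $[0,5L]$.

Set $\tau_1[k]=\tau[k-2L]$, and define
$$K=D(1-\tau_1)K_0,\qquad E=HD(\tau_1)K_0.$$
The identity in (10) holds. The matrix $K$ is supported on $Q\times Q$ with entries $O(L^{-1})$, so $|K|\le C$.

The rows of $E$ vanish for $k\le3L$. They also vanish for $k\ge4L+d$, where they agree with the rows of $HK_0=D(\tau)H-HD(\tau)$. Finally, $H$ contains the factor $(1-z_iB)^q$, which sends $z_i^kf[k]$ to $z_i^k((1-B)^qf)[k]$. Taking $f=\tau_1\pi_{i,l}$ shows that each of the $O(L^2)$ remaining entries is $O(L^{-1-q})$. ∎

### C. Cancelling the Leakage Without Noise

When $\sigma\ge L^{-q}$, the noise can absorb the leakage $Es$. When $\sigma=0$, we cancel it with additional phase changes. We describe the construction on $Q$. By stationarity, it applies to any translate for which $Q^+$ lies within the aperture.

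*Proposition 3 (Exact cancellation):* There is an integer constant $C_1>d$ with the following property. If $\sigma=0$ and $L=C_1N$, there are functions $\eta(s)\in\mathbb R^Q$ and $W(s)\in\mathbb C^{Q\times N}$, extended by zero, such that almost surely
$$HW=Es+D(\eta)G. \tag{11}$$
Moreover, $W$ is an $L^2$ limit of smooth fields $W_\lambda$ to which (8) applies, and
$$\mathbb E\big(|W_\lambda|^2+|\nabla W_\lambda|^2\big)\le CN. \tag{12}$$

*Proof:* *1) Reduction to a linear system.* Let $U$ be the $5L\times d$ matrix with columns
$$(5L)^{-1/2}(k/5L)^pz_i^k,\qquad k\in Q,\quad 1\le i\le b,\quad 0\le p<q.$$
Summation by parts shows that columns with different $i$ have inner product $O(1/L)$. For each fixed $i$, the Gram matrix tends to a Hilbert matrix. Thus $cI\preceq U^HU\preceq dI$ once $C_1$ is large.

Let $\Gamma$ be the $Q\times Q$ section of $(1/h)(B)$. Its entries are $O(L^{q-1})$, so
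$$\|\Gamma\|\le CL^q,\qquad |\Gamma D(\eta)|\le CL^{q-1/2}|\eta|. \tag{13}$$
If $x$ is supported on $Q$ and $U^Hx=0$, then $h(z)$ divides $\sum_kx[k]z^k$. In that case $H\Gamma x=x$ on all of $\mathbb Z$.

Write $G_Q$ for the rows of $G$ in $Q$, and define
$$\Phi\eta=U^HD(\eta)G_Q,\qquad y=U^HEs.$$
Here $\Phi$ is a real linear map from $\mathbb R^{5L}$ to $\mathbb C^{d\times N}\cong\mathbb R^{2dN}$. Any solution of $\Phi\eta=-y$ gives (11), with
$$W=\Gamma\big(Es+D(\eta)G_Q\big). \tag{14}$$

*2) Conditioning of the system.* Put
$$\nu=\min_{|v|=1}|\Phi^Tv|,\qquad \beta=1+L^{-1/2}\|G_Q\|+\nu^{-1}.$$
We claim that $\mathbb E\beta^{12}\le C$. The constants in the following two tail estimates do not depend on $C_1$.

For a unit vector $x\in\mathbb C^N$, the vector $G_Qx$ is Gaussian with covariance at most $CI$. A $1/2$-net with at most $5^{2N}$ points gives
$$\Pr\{\|G_Q\|>u\sqrt L\}\le e^{-cu^2}\qquad(u\ge C).$$
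The entries of $U$ are at most $L^{-1/2}$ in modulus, so also $\|\Phi\|\le CL^{-1/2}\|G_Q\|$.

For a unit $v\in\mathbb C^{d\times N}$, the real Gaussian vector $\Phi^Tv$ has entries
$$(\Phi^Tv)[k]=\operatorname{Re}\sum_n\overline{(Uv)[k,n]}\,G[k,n]. \tag{15}$$
Each row of $Uv$ has squared norm at most $d/L$, and the columns of $G$ have bounded covariance. The covariance of (15) therefore has operator norm at most $C/L$. Its trace is at least $c$, because $|Uv|\ge c$ and $\mathbb E|G[k,n]|^2\ge\kappa^{-1}$. Hence at least $cL$ of its eigenvalues exceed $c/L$. The chi-square bound $\Pr\{\chi_p^2\le up\}\le(eu)^{p/2}$ now gives
$$\Pr\{|\Phi^Tv|\le2t\}\le t^{cL}\qquad(0<t\le t_0)$$
for a constant $t_0\le1/3$.

The unit sphere in $\mathbb R^{2dN}$ has a $t^2$-net with at most $t^{-6dN}$ points. If $\nu\le t$ and $\|\Phi\|\le1/t$, some point of this net satisfies $|\Phi^Tv|\le2t$. Consequently,
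$$\Pr\{\nu\le t\}\le t^{cL-6dN}+\Pr\{\|\Phi\|>1/t\}\le Ct^{13}$$
when $C_1$ is large. This proves the claim. In particular, $\Phi$ is almost surely onto.

*3) Size of the solution.* For $\lambda>0$, define
$$\Psi=(\Phi\Phi^T+\lambda I)^{-1},\qquad w=\Psi y,\qquad \eta_\lambda=-\Phi^Tw,$$
and obtain $W_\lambda$ from (14). These functions are smooth, and they and their derivatives grow at most polynomially. We have $\|\Phi^T\Psi\|\le\beta$, $|w|\le\beta^2|y|$, and $|\eta_\lambda|\le\beta|y|$. Differentiation in a direction $\dot s$ gives
$$\dot\eta_\lambda=-(I-\Phi^T\Psi\Phi)\dot\Phi^Tw-\Phi^T\Psi(\dot y+\dot\Phi\eta_\lambda),$$
where $\|I-\Phi^T\Psi\Phi\|\le1$.

Use $\dot G=H\dot s$, (10), (15), and the bound on the entries of $U$. As linear functions of $\dot s$, the expressions $\dot\Phi^Tw$, $\dot y$, and $\dot\Phi\eta_\lambda$ have Frobenius norms at most
$$C|w|,\qquad C\sqrt N L^{-q},\qquad C\sqrt{N/L}\,|\eta_\lambda|,$$
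respectively. It follows that
$$|\eta_\lambda|+|\nabla\eta_\lambda|\le C\beta^2\big(|y|+\sqrt NL^{-q}\big).$$

Let $Y=\Gamma D(\eta_\lambda)G_Q$. By (13) and the product rule,
$$\begin{aligned}|Y|+|\nabla Y|&\le CL^{q-1/2}\Big[\|G_Q\|\big(|\eta_\lambda|+|\nabla\eta_\lambda|\big)+\sqrt N|\eta_\lambda|\Big]\\&\le C\beta^3\big(L^q|y|+\sqrt N\big).\end{aligned}$$
The array $y$ is Gaussian with $\mathbb E|y|^2\le CNL^{-2q}$. Cauchy–Schwarz and Step 2 therefore give $\mathbb E(|Y|^2+|\nabla Y|^2)\le CN$. The other term, $\Gamma Es$, satisfies the same bound because $|\Gamma E|\le C$. This proves (12).

As $\lambda\to0$, $\eta_\lambda$ tends almost surely to a solution of $\Phi\eta=-y$. Dominated convergence gives $W_\lambda\to W$ in $L^2$. ∎

### D. A Bound for All Autofocus Methods

We now spread a unit phase change over many blocks. Set $L=C_1\lceil\ell\rceil$.

*Proposition 4 (Loss of coherence with distance):* Suppose that every $\rho_n$ is $\kappa$-Lipschitz on the circle. Let $A\ge7L$ be an integer with $A\le k_0\le M-1-A$. Let $\alpha\in\mathbb Z^M$ satisfy $\alpha_{k_0}=1$ and $\alpha_k=0$ for $0<|k-k_0|<A$. Then
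$$\Big|\mathbb E\prod_ke_k^{\alpha_k}\Big|^2\le\frac1{1+cA/\Lambda}. \tag{16}$$

*Proof:* Let $m=\lfloor A/(7L)\rfloor$. For $u=1,\dots,m$, translate $Q$ by $k_0-6Lu$ and assign the sign $+1$. Also translate it by $k_0+6Lu-5L$ and assign the sign $-1$. Index these $2m$ blocks by $t$, with signs $\epsilon_t$ and translated objects $\tau_t,K_t,E_t$. The translates of $Q^+$ are disjoint, avoid $k_0$, and lie in $(k_0-A,k_0+A)$.

The sequence $\theta_0=m^{-1}\sum_t\epsilon_t\tau_t$ equals one at $k_0$ and vanishes outside this interval. It satisfies $|\Delta\theta_0|^2\le C/(mL)$. Put $\Theta=D(\theta_0)$ and $V_0=(j\Theta s,j\Theta\zeta)$. Then
$$\delta(V_0)=\sum_nj\,s_n^H(\Sigma_n^{-1}\Theta-\Theta\Sigma_n^{-1})s_n.$$
The variance formula for Gaussian quadratic forms gives
$$\mathbb E\,\delta(V_0)^2\le\kappa^2\sum_n|\Theta\Sigma_n-\Sigma_n\Theta|^2\le\kappa^2|\Delta\theta_0|^2\sum_n\sum_pp^2|\hat\rho_n(p)|^2,$$
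where $\hat\rho_n(p)=\int e^{j\omega p}\rho_n\,d\mu$.

In the continuous model, $p$ ranges over $\mathbb Z$, and the inner sum is bounded by Parseval's identity for $\rho_n'$. In the pixel model, $-M/2<p\le M/2$. There we apply Parseval's identity to $\rho_n(\omega+2\pi/M)-\rho_n(\omega)$ and use $|e^{2\pi jp/M}-1|\ge4|p|/M$. In both cases, $\|V_0\|_*^2\le CN/m$.

Suppose first that $\ell=\sigma^{-1/q}$. Define
$$V=V_0+\frac jm\sum_t\epsilon_t\big(K_ts,\ \sigma^{-1}E_ts\big).$$
By (10), this field is phase-only with rate $\theta_0$. Since $|K_t|+\sigma^{-1}|E_t|\le C$, each block field satisfies a bound of the form (12).

Suppose instead that $\ell=N$. It suffices to treat $\sigma=0$, because a randomized estimator can add noise to its own input. Using Proposition 3 on each block, define
$$V=V_0+\frac jm\sum_t\epsilon_t\big(K_ts+W_t,\ 0\big).$$
By (10) and (11), this field is phase-only with rate $\theta_0+m^{-1}\sum_t\epsilon_t\eta_t$.

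In both cases, (9) is an identity between sequences supported inside the aperture, so it also holds cyclically in the pixel model. The rate is one at $k_0$ and zero for $|k-k_0|\ge A$. Thus $\alpha\cdot\theta=1$.

Different block fields take values in disjoint sets of coordinates. Their squared norms add, as do the squared norms of their derivatives. Applying (8), and passing to the limit in $\lambda$ in the second case, gives $\|V-V_0\|_*^2\le CN/m$. Therefore $\|V\|_*^2\le CN/m\le C\Lambda/A$, and Proposition 1 yields (16). ∎

*Theorem 1 (Lower bound):* Under (4), suppose that every $\rho_n$ is $\kappa$-Lipschitz and $\phi$ is uniform. Every estimator satisfies
$$\mathbb ES\le C(\Lambda/M)^{1/4}. \tag{17}$$
If also $\ell\le c_0M$, then
$$\mathbb E(1-S)\ge c\min\{1,M/\Lambda\}. \tag{18}$$

*Proof:* Expanding the square in $S$ gives $S\le M^{-2}\sum_{|p|<M}|\sum_ke_{k+p}\bar e_k|$, with all pulse indices in the aperture. By Cauchy–Schwarz,
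$$S^2\le\frac2{M^3}\sum_{k_0+k_3=k_1+k_2}e_{k_0}\bar e_{k_1}\bar e_{k_2}e_{k_3}.$$
For each term, let $A$ be the distance from $k_0$ to $\{k_1,k_2,k_3,0,M-1\}$. Its expectation has modulus at most $C\sqrt{\Lambda/(1+A)}$. This follows from (16) if $A\ge7L$, and from $L\le C\Lambda$ otherwise. At most $8M^2$ terms have any given value of $A$. Summing gives $\mathbb ES^2\le C\sqrt{\Lambda/M}$, which implies (17).

For (18), take $A=\lfloor M/5\rfloor$. A small enough $c_0$ ensures $A\ge7L$. For $A\le k<2A$, let $t_k=e_k\bar e_{k+A}^{\,2}e_{k+2A}$. By (16),
$$\mathbb E|t_k-1|^2\ge1-|\mathbb Et_k|^2\ge c\min\{1,M/\Lambda\}.$$
Let $e_k'$ be $e_k$ with the minimizing affine phase in (7) removed. This replacement does not change $t_k$, so
$$|t_k-1|^2\le6\big(|e_k'-1|^2+|e_{k+A}'-1|^2+|e_{k+2A}'-1|^2\big).$$
Summing over $k$ and using (7) gives $\sum_k|t_k-1|^2\le12M(1-S)$. Taking expectations proves (18). ∎

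## IV. A RATE-OPTIMAL RESTORATION METHOD

In this section, $\phi$ is arbitrary and the $\rho_n$ need not be continuous. We assume the nondegeneracy condition
$$a_1=-(z_1+\dots+z_b)\ne0. \tag{19}$$
Some condition is necessary. For example, if $a(z)=1+z^2$ and $\rho_n=1$ in the continuous model, the even pulses are independent of the odd pulses, and their relative phase cannot be estimated.

### A. Restoration Procedure

Regard each pulse as a vector $\tilde G_k\in\mathbb C^N$. For a position $k$ and radius $r$, define the *core* $\{k,\dots,k+b\}$ and the *window* $\{k-r,\dots,k+b+r\}$. Let $\Pi$ project onto the orthogonal complement of the pulses that lie in the window but outside the core. Estimate the phase increment by
$$\gamma(k,r)=\angle\big\langle\Pi\tilde G_{k+1},\Pi\tilde G_k\big\rangle, \tag{20}$$
where the inner product is linear in its first argument. For $r=0$, this is shear averaging [5].

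The statistic (20) is biased, but its bias does not depend on $k$. A constant bias in the increments only translates the image. Near the ends of the aperture the window must shrink, which changes the bias. We measure that change at the center.

Specifically, let $k_*=\lfloor(M-1-b)/2\rfloor$ and $r_k=\min\{r,k,M-1-b-k\}$. Set $\hat\phi[0]=0$ and
$$\hat\phi[k+1]-\hat\phi[k]=\gamma(k,r_k)-\gamma(k_*,r_k)+\gamma(k_*,r) \tag{21}$$
for $0\le k\le M-1-b$. Set the remaining increments to zero. The procedure uses only $b$ and $r$.

The Gram matrix of the projected core pulses is a Schur complement. It is the inverse of the core block of the inverse Gram matrix of the window. All required inner products can be formed in $O(MNr)$ operations. Successive windows differ by at most two pulses, so each inverse can be updated in $O(r^2)$ operations. For the radii used below, the total cost is $O(MNr)$, compared with $O(NM^2)$ for forming the MCA normal matrix in [1].

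### B. Accuracy of One Increment

Phase errors do not change the span that defines $\Pi$. We can therefore write, modulo $2\pi$,
$$\gamma(k,r)=\phi[k+1]-\phi[k]+\angle a_1+\xi(k,r),$$
where $\xi(k,r)\in(-\pi,\pi]$ depends only on $G$ in the window. By stationarity, its law does not depend on $k$.

*Proposition 5 (Variance of an increment):* Assume (19) and $N\le M$. There are constants $r_0,c_1$ such that, for $r_0\le r\le c_1\ell$ and any window within the aperture,
$$\operatorname{Var}\xi(k,r)\le\frac C{Nr^2}.$$

*Proof:* Take $c_1\le1/3$ and an integer $r_0\ge b+d+1$. The window length plus $d$ is then at most $3r\le M$, and $\sigma\le r^{-q}$. Let $\Sigma_*$ be the covariance of a column of $G$ on the window when $\rho_n=1$. For $f$ supported on the window, Parseval's identity gives, in either model,
$$f^H\Sigma_*f=|Hf|^2+\sigma^2|f|^2.$$
We identify $u=(u_0,\dots,u_b)$ with a vector supported on the core, and use
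$$u^H\Sigma_*^{-1}u=\max_{f\ne0}\frac{|u^Hf|^2}{f^H\Sigma_*f}. \tag{22}$$

*1) The vector $\mathbf a=(a_0,\dots,a_b)$.* The roots of $a$ lie on the unit circle, so $\bar a_{b-p}=\bar a_ba_p$. Hence $|\mathbf a^Hf|=|(a(B)f)[k+b]|$. Now $a(B)f=a^{1-q}(B)Hf$, and the $p$th coefficient of $a^{1-q}$ is $O((1+p)^{q-2})$. Only $O(r)$ coefficients contribute. Cauchy–Schwarz and (22) give
$$\mathbf a^H\Sigma_*^{-1}\mathbf a\le Cr^{2q-3}. \tag{23}$$

*2) Vectors $v$ with $v_0=0$.* Solve the Vandermonde system $\sum_ix_iz_i^p=v_p$ for $1\le p\le b$. Its solution satisfies $|x|\le C|v|$. Let
$$f[l]=\psi_1\big((l-k)/r\big)\sum_ix_iz_i^{l-k},$$
where $\psi_1$ is a fixed smooth function supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Then $v^Hf=|v|^2$. As in Proposition 2, the entries of $Hf$ are $O(r^{-q}|v|)$. Thus $f^H\Sigma_*f\le Cr^{1-2q}|v|^2$, and
$$v^H\Sigma_*^{-1}v\ge cr^{2q-1}|v|^2. \tag{24}$$

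*3) The sample covariance.* Let $X$ be $\Sigma_*^{-1/2}$ times the window of $G$. Its columns are independent, with covariances between $\kappa^{-1}I$ and $\kappa I$. Let $\mathcal G$ be the set of $X$ for which
$$(2\kappa)^{-1}I\preceq XX^H/N\preceq2\kappa I.$$
For a fixed unit vector $x$, $|x^HX|^2$ is a sum of independent exponential variables with means in $[\kappa^{-1},\kappa]$. Bernstein's inequality and a $1/4$-net give
$$\Pr\{X\notin\mathcal G\}\le2\cdot9^{6r}e^{-cN}\le2e^{-cN/2}$$
when $c_1$ is small.

Put $\Xi=(XX^H/N)^{-1}$. Take the first column of the Gram matrix of the projected core rows of $G$, and divide it by its first entry. By the Schur complement identity, the resulting vector $u$ minimizes
$$u^H\Sigma_*^{-1/2}\,\Xi\,\Sigma_*^{-1/2}u$$
among core vectors with $u_0=1$. Write $u=\mathbf a+(0,v)$, where $v\in\mathbb C^b$. Then $\xi=\angle(1+v_1/a_1)$.

Factor the map $v\mapsto\Sigma_*^{-1/2}(0,v)$ as $OJ$, where $O$ has orthonormal columns and $J$ is $b\times b$. The normal equations give
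$$v=-J^{-1}(O^H\Xi O)^{-1}O^H\Xi\,\Sigma_*^{-1/2}\mathbf a.$$
By (23) and (24), $\|J^{-1}\|\,|\Sigma_*^{-1/2}\mathbf a|\le C/r$. Thus $|v|\le C/r$ on $\mathcal G$. For any $X,X'\in\mathcal G$, the identity for a difference of inverses gives $\|\Xi-\Xi'\|\le C|X-X'|/\sqrt N$. Applying it again to $O^H\Xi O$ gives
$$|v-v'|\le\frac C{r\sqrt N}|X-X'|.$$

For large enough $r_0$, we have $|v_1|\le|a_1|/2$ on $\mathcal G$. Hence $\xi$ is $C/(r\sqrt N)$-Lipschitz on $\mathcal G$. Extend it to the whole space with the same Lipschitz constant and with values in $[-\pi,\pi]$. By the Gaussian Poincaré inequality, the extension has variance at most $C/(Nr^2)$. It differs from $\xi$ with probability at most $2e^{-cN}\le C/(Nr^2)$, which proves the result. ∎

### C. Accumulation Along the Aperture

Rough brightness can create correlations between distant windows. We control them with a known Gaussian inequality (see [15]), whose short proof we include.

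*Proposition 6 (Sums over disjoint blocks):* If the real functions $f_t\in L^2$ depend on disjoint sets of coordinates of $Z$, then
$$\operatorname{Var}\sum_tf_t\le\kappa^2\sum_t\operatorname{Var}f_t.$$

*Proof:* In the Hilbert space of real linear functions of $Z$, let $\Pi_t$ project onto the span of the $t$th set of coordinates. For linear $f_t$, the claim follows from (6). Taking adjoints shows that this case is equivalent to $\sum_t\Pi_t\preceq\kappa^2I$.

On the $p$th Wiener chaos, $p\ge1$, conditional expectation on the $t$th set acts as $\Pi_t^{\otimes p}$. This is at most $\Pi_t\otimes I^{\otimes(p-1)}$. The sum of the conditional expectations therefore has norm at most $\kappa^2$ on all mean-zero functions. Taking adjoints again proves the claim. ∎

*Theorem 2 (Upper bound):* Assume (4), (19), $N\le M$, and $r_0\le r\le c_1\ell$. For every $\phi$, the estimator (21) satisfies
$$\mathbb E(1-S)\le\frac{CM}{Nr}.$$

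*Proof:* Let $\xi^\circ=\xi-\mathbb E\xi$. Modulo $2\pi$, the error in the $k$th increment (21) is a constant independent of $k$, plus
$$x_k=\xi^\circ(k,r_k)-\xi^\circ(k_*,r_k)+\xi^\circ(k_*,r).$$
After removal of an affine phase, the error at pulse $k$ is the signed sum $\varepsilon_k$ of the $x_l$ between $k_*$ and $k$.

For interior indices, where $r_l=r$, we have $x_l=\xi^\circ(l,r)$. By (5), this depends on $Z$ only in an interval of $O(r)$ rows, taken cyclically in the pixel model. Each such interval meets $O(r)$ others. We can therefore divide the interior indices into $O(r)$ classes of disjoint intervals. By Cauchy–Schwarz over the classes and Propositions 5 and 6, any sum of interior terms has variance at most
$$Cr\cdot M\cdot\frac1{Nr^2}=\frac{CM}{Nr}.$$

For $r_0\le r_l<r$, Proposition 5 gives $(\mathbb Ex_l^2)^{1/2}\le C/(r_l\sqrt N)$. Each such radius occurs once at each end. If $r_0\le r_k<r$, these terms contribute at most $C(1+\log(r/r_k))/\sqrt N$ to the $L^2$ norm of $\varepsilon_k$. Also, $\sum_{i=1}^r(1+\log(r/i))^2\le Cr$.

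Only $O(1)$ pulses remain, and each contributes at most $4/M$ to the mean in (7). Thus
$$\mathbb E(1-S)\le C\Big(\frac M{Nr}+\frac r{NM}+\frac1M\Big).$$
Since $r\le N\le M$, the first term dominates. ∎

*Corollary 1 (Minimax rate):* Assume (4), (19), $N\le M$, $\ell\le c_0M$, and $\sigma\le\sigma_0=(c_1/r_0)^q$. Then
$$\inf_{\hat\phi}\ \sup_{\phi,\ \kappa^{-1}\le\rho_n\le\kappa}\mathbb E(1-S)\ \asymp\ \min\Big\{1,\ \frac M{N^2}+\frac{M\sigma^{1/q}}N\Big\}. \tag{25}$$

*Proof:* The right side is within a factor of two of $\min\{1,M/\Lambda\}$. Theorem 1 with $\rho_n=1$ gives the lower bound. If $c_1\ell\ge r_0$, Theorem 2 with $r=\lfloor c_1\ell\rfloor$ gives the upper bound. Otherwise, the assumption on $\sigma$ forces $\ell=N<r_0/c_1$. Then $M/\Lambda\ge c_1/r_0$, and $1-S\le1$ suffices. ∎

## V. CONSEQUENCES FOR SAR DATA ACQUISITION

The footprint in [1] is $w(x)=\operatorname{sinc}^2(x/W_x)$. Take a field of view of width $(b+1)W_x$, so that $b=1$ corresponds to the mainlobe. Put $\omega=2\pi x/((b+1)W_x)$ and $a(z)=1+z+\dots+z^b$. For $|\omega|\le\pi$,
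$$w^2=\frac{|a(e^{-j\omega})|^4}{(b+1)^4}\Big(\frac{\sin(\omega/2)}{\omega/2}\Big)^4.$$
The last factor is positive and Lipschitz on the circle. If all aliased sidelobes of a homogeneous scene are included, it is replaced by $(2+\cos\omega)/3$. Both cases satisfy (4) and (19) with $q=2$.

Write $\mathrm{SNR}=\sigma^{-2}$. In the range of Corollary 1, the Strehl ratio can be made to tend to one exactly when
$$N\gg\sqrt M+M\cdot\mathrm{SNR}^{-1/4}.$$
A larger fixed $b$ changes only the constants. At high SNR, neither reading of (2) in the Introduction gives the correct order: a bounded $N$ is too small, and $N$ of order $M$ is more than is needed.

The noise term in (25) has the scaling suggested by the Doppler centroid bound [6], since $\int(P'/P)^2\,d\omega\asymp\sigma^{-1/q}$ for a homogeneous scene. The term $M/N^2$ does not follow from the Cramér–Rao bound. In the pixel model with $\sigma>0$, the Fisher matrix for $\phi$ is circulant, with eigenvalues
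$$\frac1M\sum_{n,m}\frac{\big(P_n(\omega_{m+p})-P_n(\omega_m)\big)^2}{P_n(\omega_{m+p})P_n(\omega_m)},\qquad \omega_m=\frac{2\pi m}M.$$
If $b=1$ and the null lies on the grid, every eigenvalue with $p\ne0$ diverges as $\sigma\to0$. The Cramér–Rao bound for all phase differences then tends to zero. Nevertheless, for Lipschitz brightness and $N=o(\sqrt M)$, (17) shows that every estimator has $\mathbb ES\to0$, even at $\sigma=0$.

The same example shows why (18) needs a restriction on $\ell/M$. If $\sigma=0$ and $N\ge M-1$, the image almost surely has rank $M-1$, and MCA recovers it exactly from its single zero row.

Nulls of different orders also cannot make a bounded $N$ sufficient. Suppose that $h(z)=\prod_i(1-z_iz)^{q_i}$, with $1\le q_-\le q_i\le q_+$. Proposition 2 holds with $|E|\le CL^{-q_-}$, and (13) holds with $q_+$ in place of $q$. Taking the columns of $U$ with $p<q_i$, the proof of Proposition 3 gives $CN^{1+2(q_+-q_-)}$ in (12). For Lipschitz brightness, (17) therefore holds at every noise level with $\Lambda=N^{2+2(q_+-q_-)}$. We have not determined the sharp exponent in this case.

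## VI. CONCLUSION

For Gaussian speckle and a fixed, nondegenerate set of antenna nulls of common order $q\ge2$, we have found the minimax autofocus error in the parameter range of Corollary 1. The aperture that can be kept coherent has order $N\min\{N,\sigma^{-1/q}\}$ pulses. This limit applies to MCA, to its semidefinite and sharpness-regularized forms, and to every other estimator. A sliding-window method attains it without knowledge of the scene brightness.

The analysis does not cover scenes with dominant point scatterers. We have not optimized the constants or tested the method on measured data. It remains open whether MCA itself attains (25) when the number of rows treated as dark grows with $M$.
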